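# Exact and Minimax-Optimal Accuracy Certificates under Wasserstein Distribution Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Levine, Goldstein and Feizi proved that a model with a randomized input and error $a$ has error at most $a+\psi(\epsilon)$ after a Wasserstein shift of size $\epsilon$, where $\psi$ bounds the total variation between smoothing distributions. We replace this bound by the exact worst case, for every smoothing distribution and every finite Wasserstein order, using the same model and the same measurements. For Gaussian noise of scale $\sigma$, the exact certificate is a maximum over one scalar. It is strictly better at all but one value of $a$. As $a\to0$ it decays like $\epsilon/(\sigma\sqrt{2\ln(1/a)})$, while the earlier bound stays bounded away from zero. We show that no other model, however expensive, admits a better guarantee from the same information across all tasks. For top-1 classification a better model does exist. There we characterize the minimax error, and for two classes we approach it with a simple voting rule.

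## 1 Introduction

A deployed model seldom sees the distribution on which it was tested. Lighting, sensors and adversaries all move its inputs, and they move some inputs much further than others. A Wasserstein ball describes such changes well, because it limits the average displacement and leaves individual displacements free.

Kumar, Levine, Goldstein and Feizi [1] gave a black-box certificate for this threat model. Their robust model evaluates a base model on a single sample from a smoothing distribution around the input. If its error on the original distribution $\mathcal D$ is $a$, their main theorem gives

$$\operatorname{err}(\tilde{\mathcal D})\le a+\psi(\epsilon)\qquad\text{whenever } W_1(\mathcal D,\tilde{\mathcal D})\le\epsilon. \tag{1}$$

For Gaussian noise, $\psi(\epsilon)=2\Phi(\rho/2)-1$, where $\rho=\epsilon/\sigma$ and $\Phi$ is the standard normal distribution function. The penalty in (1) is the same for a nearly perfect model as for a poor one.

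In this work, we determine the best guarantee that the number $a$ supports. For Gaussian noise and $a\le\Phi(-\rho/2)$, our main result (Theorems 1 and 2) reads

$$\operatorname{err}(\tilde{\mathcal D})\le\max_{a<w\le1}\;w\,\Phi\!\left(\Phi^{-1}\!\left(\frac aw\right)+\frac\rho w\right). \tag{2}$$

A mirrored formula covers larger $a$. We develop this in three steps.

**(i) The exact certificate (Section 4).** We find the worst-case error of the randomized model for every smoothing distribution and every distance $W_q$ with $1\le q<\infty$. The bound (2) is attained, and it improves on (1) by a factor that is unbounded as $a\to0$. It needs no additional forward passes.

**(ii) Optimality among all models (Section 5).** We construct top-$k$ classification tasks on which one shift forces every model to have error arbitrarily close to our certificate. For general tasks, a single Gaussian sample is therefore a minimax-optimal defense.

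**(iii) The optimal guarantee for top-1 classification (Section 6).** When the model must name the one correct label, it pays to change the model. For two classes, any metric and the same $\psi$ as in (1), we obtain the error $b$ that solves

$$b=a+b\,\psi(\epsilon/b). \tag{3}$$

For Gaussian noise this is optimal whenever $b\le1/2$. With $K$ classes in dimension at least $K-1$, the optimal error is asymptotic to $\sqrt{(K-1)/(2K)}$ times (2) as $a\to0$.

The table evaluates the three error bounds for Gaussian noise, rounded to two decimals.

| $a$ | $\epsilon/\sigma$ | Bound (1) of [1] | Same model, (2) | Two classes, (3) |
|---|---|---|---|---|
| 0.1 | 1 | 0.48 | 0.45 | 0.42 |
| 0.01 | 1 | 0.39 | 0.29 | 0.24 |
| 0.01 | 2 | 0.69 | 0.53 | 0.44 |
| 0.001 | 2 | 0.68 | 0.43 | 0.34 |

## 2 Related Work

For one input and a fixed radius, the tight Gaussian certificate follows from the Neyman–Pearson lemma [2, 3]. Dvijotham et al. [4] express such certificates through hockey-stick divergences, which we also use. Their values for Gaussians were computed by Balle and Wang [5]. Population guarantees for randomized models under a fixed budget appear in [6]. Zargarbashi, Akhondzadeh and Bojchevski [7, 8] average the pointwise certificate by convexity, which gives the error bound $\Phi(\Phi^{-1}(a)+\rho)$ if no input moves further than $\epsilon$. This is the term $w=1$ of (2). Theorem 2 shows that it is not valid over a Wasserstein ball in general. These papers and [1] are the closest to ours.

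Duality for Wasserstein-robust risk is standard [9]. It has been applied to smooth losses [10] and smoothed classifiers [11], and Chu [12] derives certificates from concave bounds on the growth of the loss. Ho-Nguyen and Wright [13] and Yam and Lau [14] reduce the robust error of a deterministic classifier to its margins. The latter also insert radii certified by randomized smoothing. That approach uses many noise samples per input. It can exploit information beyond the single number $a$, so its certificates are not directly comparable with ours.

Several ingredients of Section 6 have precedents. García Trillos, Jacobs and Kim [15] relate optimal multiclass robustness to moving several classes to a common point, and recover classifiers from dual potentials. Our construction follows that idea, with potentials supplied by smoothing. Expressions of the form $b\,\psi(\epsilon/b)$ occur in the Dobrushin curves of Polyanskiy and Wu [16]. Our multi-way total variation is a normalization of the max-Doeblin coefficient of Makur and Singh [17]. Lemma 2 is the star inequality of Fekete and Meijer [18], with its dependence on the number of points retained.

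## 3 Preliminaries and Notations

Let $\mathcal X$ and $\mathcal Y$ be standard Borel spaces of inputs and labels. Let $d:\mathcal X\times\mathcal X\to[0,\infty]$ be a Borel distance function with $d(x,x)=0$. We assume that $d$ is a metric only where we say so. Fix $q\in[1,\infty)$. As in [1], which treats $q=1$, shifts preserve labels:

$$W_q(\mathcal D,\tilde{\mathcal D})^q=\inf\mathbb E\,[d(x,\tilde x)^q].$$

The infimum is over couplings, meaning random triples $(x,\tilde x,y)$ with $(x,y)\sim\mathcal D$ and $(\tilde x,y)\sim\tilde{\mathcal D}$.

A Markov kernel $\mathcal S$ assigns a smoothing distribution $\mathcal S(x)$ to each input. A measurable score $h:\mathcal X\times\mathcal Y\to[0,1]$ records the performance of the base model. The randomized model has score and error

$$\bar h(x,y)=\mathbb E_{x'\sim\mathcal S(x)}[h(x',y)],\qquad \operatorname{err}(\mathcal D)=1-\mathbb E_{\mathcal D}[\bar h].$$

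The hypothesis of [1] is that a concave nondecreasing function $\psi$, which we may take to be at most one, satisfies

$$\mathsf{TV}(\mathcal S(x),\mathcal S(\tilde x))\le\psi(d(x,\tilde x)). \tag{4}$$

Conditions of this kind are imposed only at finite distances.

For $\kappa\ge0$, the hockey-stick divergence is

$$H_\kappa(P\|Q)=\sup_{f:\mathcal X\to[0,1]}\big(\mathbb E_Pf-\kappa\,\mathbb E_Qf\big).$$

Let $\psi_\kappa$ be the least concave nondecreasing function on $[0,\infty)$ such that

$$H_\kappa(\mathcal S(\tilde x)\|\mathcal S(x))\le\psi_\kappa\big(d(x,\tilde x)^q\big). \tag{5}$$

It exists because the constant one qualifies, and an infimum of qualifying functions qualifies. Since $H_1=\mathsf{TV}$, we have $\psi_1\le\psi$ when $q=1$.

By *Gaussian smoothing* we mean $\mathcal X=\mathbb R^n$, the Euclidean distance, and $\mathcal S(x)=\mathcal N(x,\sigma^2I)$. Then (4) is an equality for $\psi(r)=2\Phi(r/2\sigma)-1$. We write $\phi=\Phi'$. Throughout,

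$$0<a<1,\qquad\epsilon>0,\qquad\rho=\epsilon/\sigma,\qquad L=\sqrt{2\ln(1/a)}.$$

In limits as $a\to0$, all other parameters are fixed.

## 4 Exact Certified Distributional Robustness

Our first theorem applies to every smoothing distribution. All proofs are in the appendix.

**Theorem 1.** *If $\operatorname{err}(\mathcal D)\le a$ and $W_q(\mathcal D,\tilde{\mathcal D})\le\epsilon$, then*

$$\operatorname{err}(\tilde{\mathcal D})\le B_q(a,\epsilon):=\inf_{\kappa\ge0}\big\{\kappa a+\psi_\kappa(\epsilon^q)\big\}.$$

*For every $\mathcal S$ and $d$, the number $B_q(a,\epsilon)$ is the supremum of $\operatorname{err}(\tilde{\mathcal D})$ over all finite label sets, scores and pairs of distributions satisfying these two conditions.*

The choice $q=\kappa=1$ recovers (1). Applying the theorem to $1-h$ recovers and sharpens the other half of the two-sided bound in [1]. For Gaussian smoothing we can identify the worst case.

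**Theorem 2.** *For Gaussian smoothing in any dimension, the following hold.*

*(a) The supremum in Theorem 1 is attained, and*

$$B_q(a,\epsilon)=\begin{cases}\displaystyle\max_{a<w\le1}w\,\Phi\Big(\Phi^{-1}\big(\tfrac aw\big)+\rho w^{-1/q}\Big)&\text{if }a\le\Phi(-\rho/2),\\[3mm]\displaystyle1-\min_{1-a<w\le1}w\,\Phi\Big(\Phi^{-1}\big(\tfrac{1-a}w\big)-\rho w^{-1/q}\Big)&\text{if }a\ge\Phi(-\rho/2).\end{cases}$$

*(b) We always have $B_q(a,\epsilon)<1$. We have $B_1(a,\epsilon)<a+\psi(\epsilon)$ unless $a=\Phi(-\rho/2)$. For every $\kappa>1$,*

$$B_1(a,\epsilon)\le\kappa a+\frac{\rho}{\sqrt{2\ln\kappa}}. \tag{6}$$

*(c) As $a\to0$, $B_q(a,\epsilon)=(1+o(1))(\rho/L)^q$.*

In the worst case, the adversary moves a fraction $w$ of the population by a common distance and leaves the rest in place. In the first formula, that fraction carries all of the original error. Equality in (1) would require the whole population to lie close to the decision boundary, and a small value of $a$ rules this out.

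The theorems need only an upper bound on $\operatorname{err}(\mathcal D)$. For a 0/1 score, one can use a Clopper–Pearson bound [19] from independent test points with one noise sample each. The certificate then holds with the same confidence for all $\epsilon$ and $q$ simultaneously.

### 4.1 Natural Transformations and Unlearnability

Suppose that a parameterized transformation satisfies $\mathcal T(\mathcal T(x,\theta),\theta')=\mathcal T(x,\theta+\theta')$. Smooth it with Gaussian noise in the parameter, and let $d(x,\tilde x)$ be the least $\|\theta\|_2$ with $\mathcal T(x,\theta)=\tilde x$. For such a $\theta$, the distributions $\mathcal S(x)$ and $\mathcal S(\tilde x)$ are the images of $\mathcal N(0,\sigma^2I)$ and $\mathcal N(\theta,\sigma^2I)$ under the same map. Taking images cannot increase $H_\kappa$. The Gaussian value of $B_q$ is therefore a valid certificate here, in particular for the color shifts of [1].

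In the offline unlearnability setting of [1], an attacker wants error at most $a$ on the poisoned distribution and error at least $c$ on the clean one. If $c>2a$, then (6) with $\kappa=c/(2a)$ shows that the mean perturbation must be at least

$$\tfrac12\,c\,\sigma\sqrt{2\ln(c/2a)}.$$

This diverges as $a\to0$. For fixed $c<1$, the requirement obtained from (1) remains bounded.

## 5 Hardness Results for Arbitrary Models

Theorem 1 leaves open whether another defense, such as a vote over many samples, could guarantee more from the same base model. In general it cannot. In top-$k$ classification, a model outputs $k$ labels and scores one if the true label is among them.

**Theorem 3.** *For all $a,\epsilon,\sigma,q$ and $\delta>0$, there are a top-$k$ classification task on some $\mathbb R^n$, a base model, and distributions $\mathcal D,\tilde{\mathcal D}$ such that:*

- *$\operatorname{err}(\mathcal D)\le a$ under Gaussian smoothing, and $W_q(\mathcal D,\tilde{\mathcal D})\le\epsilon$;*
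- *every model, deterministic or randomized, has error at least $B_q(a,\epsilon)-\delta$ on $\tilde{\mathcal D}$.*

The competing model may even know both distributions. The shift merges many classes into one point, so that the information needed to separate them is lost.

## 6 Optimal Certificates for Top-1 Classification

Now let $\mu:\mathcal X\to\{1,\dots,K\}$ be a base classifier, with $K\ge2$ and $h(x,y)=\mathbf 1\{\mu(x)=y\}$. The best guarantee available from $a$ is

$$b^*=\sup_{\mu,\mathcal D:\ \operatorname{err}(\mathcal D)\le a}\ \ \inf_{\nu}\ \ \sup_{\tilde{\mathcal D}:\ W_q(\mathcal D,\tilde{\mathcal D})\le\epsilon}\ \mathbb P_{(\tilde x,y)\sim\tilde{\mathcal D}}[\nu(\tilde x)\ne y],$$

where $\nu$ ranges over all randomized classifiers.

For $m\ge2$ distributions, define

$$\mathsf{TV}(P_1,\dots,P_m)=\frac1{m-1}\Big(\max_{A_1,\dots,A_m}\sum_{i=1}^mP_i(A_i)-1\Big).$$

The maximum is over measurable partitions, and it is attained by assigning each point to the largest density. For $m=2$ this is the usual total variation. Call a concave nondecreasing function $\Psi:[0,\infty)\to[0,1]$ *admissible* if

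$$\mathsf{TV}(\mathcal S(x_1),\dots,\mathcal S(x_m))\le\Psi\Big(\frac1{m-1}\sum_{i=1}^md(x_i,x)^q\Big) \tag{7}$$

for all $2\le m\le K$ and all points $x,x_1,\dots,x_m$.

**Theorem 4.** *Let $\Psi$ be admissible, and let $b>0$ satisfy*

$$b=a+b\,\Psi(\epsilon^q/b). \tag{8}$$

*(a) We have $b^*\le b$. The guarantee $b$ is achieved by a classifier that does not depend on $\mathcal D$.*

*(b) Suppose that $\mathcal X=\mathbb R^n$, that $d$ is induced by a norm, and that $\mathcal S$ adds noise from an arbitrary fixed distribution. If $\Psi$ is the least admissible function and $b\le1/2$, then $b^*=b$.*

The function $b\mapsto b(1-\Psi(\epsilon^q/b))$ is continuous, tends to zero at zero, and is strictly increasing where it is positive. Hence (8) has exactly one solution, provided that $\Psi(t)<1$ for some $t>0$.

The reason for (8) is as follows. To force error $b$ on every classifier, the adversary must bring differently labeled mass together. If it can do so cheaply, the smoothed versions of that mass already overlap, and the overlap is counted in $a$.

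Hypothesis (4) suffices to produce an admissible function.

**Corollary 1.** *Let $d$ be a metric and assume (4). Set $C=2^q(1-1/K)$. If $d$ is Euclidean, set instead*

$$C=\max_{2\le m\le K}2^{q/2}(1-1/m)^{1-q/2}.$$

*(a) The function $\Psi(t)=\psi((Ct)^{1/q})$ is admissible.*

*(b) For Gaussian smoothing with $K=2$ or $q\ge2$, let $b$ solve*

$$a=2b\,\Phi\big(-\rho\,(2b)^{-1/q}\big). \tag{9}$$

*If $b\le1/2$, then $b^*=b$.*

*(c) For Gaussian smoothing in dimension $n\ge K-1$, we have $b^*=(1+o(1))\,C\,(\rho/2L)^q$ as $a\to0$.*

For $K=2$ and $q=1$ we have $C=1$, which gives (3). If $a+\psi(\epsilon)\le1$, the solution of (3) has $b\le1$, and concavity gives $b\,\psi(\epsilon/b)\le\psi(\epsilon)$. Thus (3) is never worse than (1).

The classifier of Theorem 4 involves an optimization over inputs. In two cases, counting votes is enough. Write $M(s)=\Phi(-s)/\phi(s)$.

**Theorem 5.** *For Gaussian smoothing, let $b$ solve (9) and put $s=\rho(2b)^{-1/q}$. Suppose that $K=2$, or that $M(s)+s/q\le M(0)$. Then an explicit classifier using $N$ noisy forward passes per input has error at most*

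$$b+\frac{b}{2a\sqrt N}$$

*on $\tilde{\mathcal D}$ whenever $\operatorname{err}(\mathcal D)\le a$ and $W_q(\mathcal D,\tilde{\mathcal D})\le\epsilon$. The second condition holds, regardless of $K$, if $q=2$ and $b\le6a$.*

For $b\le1/2$, the majority vote of [2] can have error arbitrarily close to $2b$. To see this, work on the line, put mass $b'<b$ at each of $\pm\sigma s$ with opposite labels, and put the remaining mass far from the origin. Let the labels and the base classifier be given by the sign. Then $\operatorname{err}(\mathcal D)\le a$, the majority vote is again the sign, and the budget suffices to move both masses just past zero.

## 7 Conclusion

We have computed the exact Wasserstein certificate for input randomization as a function of the error on the original distribution. For Gaussian noise, it is the best guarantee that any model can offer across all tasks. For top-1 classification with additive noise, the optimal guarantee is the solution of (8) whenever that solution is at most $1/2$.

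These optimality statements concern guarantees based on the single number $a$, and more information about a model may certify more. The gain over (1) also depends on the noise. For additive uniform noise on an interval, a threshold classifier already attains (1), capped at one. For Gaussian top-1 classification with $K\ge3$ and $q<2$, we have a variational characterization and the sharp leading constant, but no general closed form. Outside the cases of Theorem 5, we do not know how to evaluate the optimal classifier efficiently.

## A Proof of Theorem 1

**Upper bound.** Apply (5) to $f=1-h(\cdot,y)$ to get

$$1-\bar h(\tilde x,y)\le\kappa\,(1-\bar h(x,y))+\psi_\kappa(d(x,\tilde x)^q).$$

Integrate against a coupling of cost at most $\epsilon^q+\delta$. Jensen's inequality gives $\operatorname{err}(\tilde{\mathcal D})\le\kappa a+\psi_\kappa(\epsilon^q+\delta)$. The concave function $\psi_\kappa$ is continuous on $(0,\infty)$, so we may let $\delta\to0$.

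**Exactness.** Let $T$ be the set of triples

$$\big(\mathbb E_{\mathcal S(x)}f,\ \mathbb E_{\mathcal S(\tilde x)}f,\ d(x,\tilde x)^q\big)$$

with $f:\mathcal X\to[0,1]$ measurable and $d(x,\tilde x)<\infty$.

Consider a convex combination $(\alpha,\beta,c)$ of finitely many such triples, with data $(f_j,x_j,\tilde x_j)$ and weights $\pi_j$. Use $j$ as a label and set $h(\cdot,j)=1-f_j$. Give mass $\pi_j$ to $(x_j,j)$ under $\mathcal D$ and to $(\tilde x_j,j)$ under $\tilde{\mathcal D}$. Then $\operatorname{err}(\mathcal D)=\alpha$, $\operatorname{err}(\tilde{\mathcal D})=\beta$ and $W_q^q\le c$. It therefore suffices to prove $V(a,\epsilon^q)\ge B_q(a,\epsilon)$, where

$$V(s,t)=\sup\{\beta:(\alpha,\beta,c)\in\operatorname{conv}T,\ \alpha\le s,\ c\le t\}.$$

Since $(0,0,0)\in T$, the function $V$ maps $[0,\infty)^2$ to $[0,1]$. It is concave and nondecreasing in each variable. So it has a supergradient $(\kappa,\lambda)$ at the interior point $(a,\epsilon^q)$, with $\kappa,\lambda\ge0$. Every $(\alpha,\beta,c)\in T$ has $\beta\le V(\alpha,c)$, and hence

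$$\beta-\kappa\alpha\le V(a,\epsilon^q)-\kappa a+\lambda(c-\epsilon^q).$$

The right side is an affine nondecreasing function of $c$. Taking the supremum over $f$ shows that it satisfies (5), so it dominates $\psi_\kappa$. At $c=\epsilon^q$ this gives $\kappa a+\psi_\kappa(\epsilon^q)\le V(a,\epsilon^q)$. ∎

## B Proof of Theorem 2

In all arguments about Gaussian smoothing we rescale so that $\sigma=1$ and $\epsilon=\rho$.

Let $\kappa=e^\eta$ and $r=\|x-\tilde x\|>0$. The supremum defining $H_\kappa$ is attained on the half-space where the likelihood ratio exceeds $\kappa$. As in [5], this gives

$$H_\kappa(\mathcal S(\tilde x)\|\mathcal S(x))=\Phi(u+r)-\kappa\Phi(u),\qquad u=-\frac\eta r-\frac r2. \tag{10}$$

Since $\phi(u+r)=\kappa\phi(u)$, the derivative of (10) in $r$ is $\phi(u+r)$. Its limit at $r=0$ is $(1-\kappa)_+$. Thus (10) equals $(1-\kappa)_++G_\eta(r)$, where

$$G_\eta(r)=\int_0^r\phi\Big(\frac z2-\frac\eta z\Big)\,dz\in(0,1].$$

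This function is jointly continuous in $(\eta,r)$. Put $f_\eta(t)=G_\eta(t^{1/q})$, with $f_\eta(0)=0$.

**Lemma 1.** *There is $t_1\ge0$ such that $f_\eta$ is strictly convex on $[0,t_1]$ and strictly concave on $[t_1,\infty)$. The ratio $G_\eta(r)/r^q$ has a unique maximizer $r_\eta$ on $[\rho,\infty)$. This maximizer is continuous in $\eta$, and $r_0=\rho$. With $w_\eta=(\rho/r_\eta)^q$,*

$$\psi_\kappa(\rho^q)=(1-\kappa)_++w_\eta\,G_\eta(r_\eta). \tag{11}$$

*Proof.* With $r=t^{1/q}$,

$$\ln f_\eta'(t)=\text{const}-\frac{r^2}8-\frac{\eta^2}{2r^2}-(q-1)\ln r. \tag{12}$$

This is strictly concave in $\ln r$ and tends to $-\infty$ as $r\to\infty$. For $\eta=0$ it is strictly decreasing, and we set $t_1=0$. For $\eta\ne0$ it also tends to $-\infty$ as $r\to0$, so $f_\eta'$ increases up to some $t_1>0$ and then decreases. This proves the first claim.

For $\eta\ne0$, the function $tf_\eta'(t)-f_\eta(t)$ starts at zero and has derivative $tf_\eta''(t)$. It therefore increases up to $t_1$ and then decreases. It eventually becomes negative, because $f_\eta(t)/t\to0$. Hence $f_\eta(t)/t$ strictly increases up to some $t_2>t_1$ and strictly decreases afterwards. For $\eta=0$, the ratio strictly decreases, and we set $t_2=0$.

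The least concave majorant of $f_\eta$ is thus its tangent through the origin on $[0,t_2]$, and $f_\eta$ itself beyond $t_2$. This gives $r_\eta=\max\{\rho,t_2^{1/q}\}$ and (11).

Finally, $r_\eta^{-q}\ge G_\eta(\rho)/\rho^q$, so $r_\eta$ is locally bounded in $\eta$. If $\eta_j\to\eta$, every limit point of $r_{\eta_j}$ maximizes $G_\eta(r)/r^q$ on $[\rho,\infty)$. Uniqueness gives continuity. ∎

**Part (a).** Consider instances with parameters $w\in(0,1]$, $u\in\mathbb R$ and $\iota\in\{0,1\}$. Let $r=\rho w^{-1/q}$, and let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis. One label has mass $w$ at the origin and loss $1-h(z,y)=\mathbf 1\{z_1>-u\}$. It is shifted to $r\mathbf e_1$. A second label has mass $1-w$ and constant loss $\iota$, and does not move. The cost is $wr^q=\rho^q$, and

$$\operatorname{err}(\mathcal D)=w\Phi(u)+(1-w)\iota,\qquad\operatorname{err}(\tilde{\mathcal D})=w\Phi(u+r)+(1-w)\iota. \tag{13}$$

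Solving $\operatorname{err}(\mathcal D)=a$ for $u$ gives the candidates in the first formula when $\iota=0$, and those in the second when $\iota=1$. By Theorem 1, none of these shifted errors exceeds $B_q$. It remains to find one that reaches $B_q$.

For $\eta\in\mathbb R$, choose $r=r_\eta$, $w=w_\eta$, $u$ as in (10), and $\iota=\mathbf 1\{\eta<0\}$. Let $A(\eta)$ be the resulting value of $\operatorname{err}(\mathcal D)$. By Lemma 1, $A$ is continuous. This includes $\eta=0$, where $w=1$ and $A(0)=\Phi(-\rho/2)$.

For $\eta>0$ we have $u\le-\sqrt{2\eta}$, so $A(\eta)\to0$ as $\eta\to\infty$. For $\eta<0$ we have $1-A(\eta)=w\Phi(-u)$. If $r\le\sqrt{|\eta|}$, then $u\ge\sqrt{|\eta|}/2$, and otherwise $w\le(\rho/\sqrt{|\eta|})^q$. So $A(\eta)\to1$ as $\eta\to-\infty$.

We can therefore solve $A(\eta)=a$. We take $\eta>0$ if $a<\Phi(-\rho/2)$ and $\eta<0$ if $a>\Phi(-\rho/2)$. In the case of equality we take $\eta=0$, where the value of $\iota$ is irrelevant. By (10), (11) and (13),

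$$\begin{aligned}B_q&\le\kappa a+\psi_\kappa(\rho^q)\\&=\kappa w\Phi(u)+\kappa(1-w)\iota+(1-w)(1-\kappa)_++w\big(\Phi(u+r)-\kappa\Phi(u)\big)\\&=w\Phi(u+r)+(1-w)\iota.\end{aligned}$$

This instance attains $B_q$.

**Part (b).** The shifted error in (13) is less than one. For $q=1$ it exceeds $a$ by

$$w\big(\Phi(u+\rho/w)-\Phi(u)\big)\le w\,\psi(\rho/w)\le\psi(\rho).$$

As $\psi$ is strictly concave with $\psi(0)=0$, equality in the second step requires $w=1$. Equality in the first then requires $u=-\rho/2$, that is, $a=\Phi(-\rho/2)$.

For $\eta>0$, the integrand defining $G_\eta$ increases on $(0,\sqrt{2\eta}]$, so $G_\eta$ is convex there. Together with $G_\eta(0)=0$ and $G_\eta\le1$, this yields $G_\eta(r)\le r/\sqrt{2\eta}$ for all $r$. This linear function dominates $\psi_\kappa$, which proves (6).

**Part (c).** Fix $\gamma\in(0,1)$. We claim that for large $\eta$ and all $r>0$,

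$$G_\eta(r)\le r^q\,(2(1-\gamma)\eta)^{-q/2}.$$

If $r^2\ge2(1-\gamma)\eta$, the right side is at least one. Otherwise $u+r\le-\gamma\eta/r$ in (10). With $Z$ standard normal, Markov's inequality then gives

$$G_\eta(r)\le\Phi(-\gamma\eta/r)\le r^q(\gamma\eta)^{-q}\,\mathbb E|Z|^q,$$

which proves the claim for large $\eta$. Taking $\eta=(1-\gamma)\ln(1/a)$ yields

$$B_q\le a^\gamma+\big(\rho/((1-\gamma)L)\big)^q.$$

For the lower bound, use $w=(\rho/((1+\gamma)L))^q$ in part (a). It lies in $(a,1]$ for small $a$. Since $\Phi(-L)\le a$, we have $\Phi^{-1}(a/w)\ge-L$, and so $B_q\ge w\,\Phi(\gamma L)$. Divide both bounds by $(\rho/L)^q$, let $a\to0$, and then let $\gamma\to0$. ∎

## C Proof of Theorem 3

Take the parameters $w,u,r,\iota$ of the extremal instance in Appendix B, so that the two errors in (13) are $a$ and $B_q$. Choose $u'<u$ with $\Phi(u'+r)\ge\Phi(u+r)-\delta$. For large $n$, let

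$$k=\lfloor n\,\Phi(-u'-r)\rfloor.$$

Use the labels $1,\dots,K$, where $K\ge\max\{n,k/\delta\}$. Let $x_\infty\in\mathbb R^n$ be a distant point. The distribution $\mathcal D$ has two components:

- With probability $w$, the label $y$ is uniform on $\{1,\dots,n\}$ and the input is $r\mathbf e_y$.
- With probability $1-w$, the input is $x_\infty$. The label is $1$ if $\iota=0$, and uniform on $\{1,\dots,K\}$ if $\iota=1$.

The distribution $\tilde{\mathcal D}$ moves the first component to the origin, at cost $wr^q=\rho^q$.

The base model outputs $\{1,\dots,k\}$ if its input is closer to $x_\infty$ than to the origin. Otherwise it outputs the indices of the $k$ largest coordinates.

Consider a noisy copy of $r\mathbf e_y$. The $k$-th largest of its other $n-1$ coordinates converges in probability to $u'+r$ as $n\to\infty$. Coordinate $y$ is an independent $\mathcal N(r,1)$ variable. So the probability that it is not among the $k$ largest tends to $\Phi(u')<\Phi(u)$. Choosing first $n$ and then $\|x_\infty\|$ large gives $\operatorname{err}(\mathcal D)\le a$.

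Under $\tilde{\mathcal D}$, the label at the origin is uniform on $n$ values. Any list of $k$ labels misses it with probability at least $1-k/n\ge\Phi(u+r)-\delta$. If $\iota=1$, any list misses the label at $x_\infty$ with probability at least $1-k/K\ge1-\delta$. Every model therefore has error at least

$$w\Phi(u+r)+(1-w)\iota-\delta=B_q-\delta.\qquad∎$$

## D Proof of Theorem 4

**Part (a).** Let $t_0=\epsilon^q/b$, and let $t\mapsto\beta+\gamma t$ be a line that lies above $\Psi$ and touches it at $t_0$. Then $\gamma\ge0$ and $0\le\beta\le\Psi(t_0)=1-a/b<1$. Put $\kappa=1/(1-\beta)$ and $\lambda=\kappa\gamma$. Equation (8) becomes

$$b=\kappa a+\lambda\epsilon^q.$$

Write $p_y(x)=\mathbb P_{z\sim\mathcal S(x)}[\mu(z)=y]$, and define

$$g_y(x)=\Big[\sup_{x':\,d(x',x)<\infty}\big\{1-\kappa(1-p_y(x'))-\lambda\,d(x',x)^q\big\}\Big]_+\in[0,1].$$

Each set $\{g_y>c\}$ is a projection of a Borel set, so $g_y$ is universally measurable.

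We claim that $\sum_yg_y(x)\le1$. Let $y_1,\dots,y_m$ be the labels with $g_y(x)>0$. The claim is clear if $m\le1$. Otherwise, take any $x_1,\dots,x_m$ with $R=\sum_id(x_i,x)^q<\infty$. The sets $\mu^{-1}(y_i)$ are disjoint, so (7) gives

$$\sum_ip_{y_i}(x_i)\le1+(m-1)\beta+\gamma R.$$

Consequently,

$$\sum_i\big\{1-\kappa(1-p_{y_i}(x_i))-\lambda\,d(x_i,x)^q\big\}\le m-\kappa(m-1)(1-\beta)+(\kappa\gamma-\lambda)R=1.$$

Taking the supremum over each $x_i$ separately proves the claim.

Let $\nu(x)$ output each label $y$ with probability $g_y(x)$, and assign any remaining probability to label $1$. Whenever $d(x,\tilde x)<\infty$, the definition of $g_y$ gives

$$\mathbb P[\nu(\tilde x)\ne y]\le\kappa(1-p_y(x))+\lambda\,d(x,\tilde x)^q. \tag{14}$$

Integrating and taking the infimum over couplings bounds the shifted error by $\kappa a+\lambda\epsilon^q=b$.

**Part (b).** Call $(x;x_1,\dots,x_m)$ a configuration. Let its value $T$ be the left side of (7), and let its cost $t$ be the argument of $\Psi$ there. The supremum of $\sum_j\pi_jT_j$ over finite mixtures of configurations with $\sum_j\pi_jt_j\le t$ is an admissible function of $t$. It therefore dominates $\Psi$.

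Fix $0<b'<b$. Since $b'(1-\Psi(t_0))=ab'/b<a$, there is a finite mixture with

$$\sum_j\pi_jt_j\le t_0,\qquad b'\sum_j\pi_j(1-T_j)<a.$$

In configuration $j$, give the point $x_i$ the label $i$ and the mass $b'\pi_j/(m_j-1)$. The total mass is at most $2b'\le1$. Put the remainder on one further point with label $1$. Translate the configurations and this point far from one another, which changes neither values nor costs. This defines $\mathcal D$.

On a large ball around each configuration, let $\mu$ follow the partition attaining $T_j$. Elsewhere let $\mu=1$. Under that partition, the $m_j$ error probabilities sum to $(m_j-1)(1-T_j)$. As the balls and their separations grow, $\operatorname{err}(\mathcal D)$ therefore tends to $b'\sum_j\pi_j(1-T_j)<a$.

Let $\tilde{\mathcal D}$ move the points of each configuration to its center $x$. The cost is $b'\sum_j\pi_jt_j\le\epsilon^q$. At center $j$, there are $m_j$ labels of equal mass, so every classifier errs there on mass at least $b'\pi_j$. Thus $b^*\ge b'$. Let $b'\to b$. ∎

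## E Proof of Corollary 1

**Lemma 2.** *For points $x,x_1,\dots,x_m$ at finite distances in a metric space, with $m\ge2$, some index $j$ satisfies*

$$\frac1{m-1}\sum_{i\ne j}d(x_i,x_j)\le\frac{J_m}m\sum_id(x_i,x)$$

*with $J_m=2$. In Euclidean space one can take $J_m=\sqrt{2m/(m-1)}$.*

*Proof.* For the first claim, apply the triangle inequality through $x$ and average over $j$.

For the second, we may assume that $x$ minimizes $R=\sum_i\|x_i-x\|$ and that $x=0$. If $x=x_j$ for some $j$, the claim follows from $m/(m-1)\le J_m$. Otherwise write $x_i=r_iv_i$ with unit vectors $v_i$. Stationarity gives $\sum_iv_i=0$.

Choose $j$ with $r_j$ smallest. Then $\sum_i\|v_i-v_j\|^2=2m$, and

$$\|x_i-x_j\|\le r_i-r_j+r_j\|v_i-v_j\|.$$

By Cauchy–Schwarz over the $m-1$ indices $i\ne j$, and since $r_j\le R/m$,

$$\sum_i\|x_i-x_j\|\le R+r_j\big(\sqrt{2m(m-1)}-m\big)\le\frac Rm\sqrt{2m(m-1)}.$$

Divide by $m-1$. ∎

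**Part (a).** Let $P_i=\mathcal S(x_i)$, take $j$ from Lemma 2, and let $t$ be the argument of $\Psi$ in (7). For every partition,

$$\sum_iP_i(A_i)-1=\sum_{i\ne j}\big(P_i(A_i)-P_j(A_i)\big)\le\sum_{i\ne j}\psi(d(x_i,x_j)).$$

Concavity of $\psi$, Lemma 2 and the power mean inequality give

$$\mathsf{TV}(P_1,\dots,P_m)\le\psi\Big(\frac{J_m}m\sum_id(x_i,x)\Big)\le\psi\Big(J_m\big((1-1/m)\,t\big)^{1/q}\Big).$$

In both cases of the corollary, $C=\max_{2\le m\le K}(1-1/m)J_m^q$. The function $\psi((Ct)^{1/q})$ is concave and nondecreasing, so it is admissible.

**Part (b).** If $K=2$ or $q\ge2$, the Euclidean constant is $C=2^{q-1}$. Two points at distance $\ell$, with $x$ their midpoint, have cost $t=2(\ell/2)^q$. Their total variation is $\psi(\ell)=\psi((Ct)^{1/q})$. So the function in part (a) is the least admissible one. Since $1-\psi(\ell)=2\Phi(-\ell/2)$, equation (8) becomes (9), and Theorem 4(b) applies.

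**Part (c).** Put $s=\frac\rho2(C/b)^{1/q}$. For the function in part (a), equation (8) reads

$$2C(\rho/2s)^q\,\Phi(-s)=a.$$

As $a\to0$, this forces $s\to\infty$, and taking logarithms gives $s/L\to1$. Hence $b^*\le b=(1+o(1))\,C(\rho/2L)^q$.

For the lower bound, let $m$ attain the maximum defining $C$. A regular simplex with $m$ vertices and edge length $2L$ has circumradius $r=2L/J_m$. Spread mass $w=(\rho/r)^q$ equally over its vertices, with distinct labels. For small $a$, the nearest-vertex rule contributes error at most $w(m-1)\Phi(-L)<a$ under noise. Put the remaining mass at a distant point, and let $\mu$ output its label on a large ball around it. Then $\operatorname{err}(\mathcal D)\le a$.

Moving the vertices to the center costs $\rho^q$. It forces error at least $(1-1/m)w=C(\rho/2L)^q$ on every classifier. ∎

## F Proof of Theorem 5

Set

$$\kappa=\frac1{2\Phi(-s)+2s\phi(s)/q},\qquad\lambda=\frac{\kappa\,\phi(s)}{q\,s^{q-1}}.$$

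The function $r\mapsto\kappa\Phi(-r)+\lambda r^q$ is convex on $[0,\infty)$. At $r=s$ it has derivative zero and value $1/2$. Therefore

$$\kappa\Phi(-r)+\lambda r^q\ge\tfrac12\quad\text{for all }r\ge0,\text{ with equality at }r=s. \tag{15}$$

In particular, $\kappa\ge1$. Multiplying the equality by $2b$ gives $\kappa a+\lambda\rho^q=b$, so $\kappa\le b/a$.

For $t\in[0,1]$, define

$$\zeta(t)=\inf_{r\ge0}\big\{\kappa\,\Phi(\Phi^{-1}(t)-r)+\lambda r^q\big\},$$

where $\zeta(0)=0$ and $\zeta(1)=\kappa$. By the Neyman–Pearson lemma [2], an event of probability $t$ under $\mathcal N(\tilde x,I)$ has probability at least $\Phi(\Phi^{-1}(t)-\|x-\tilde x\|)$ under $\mathcal N(x,I)$. Hence

$$\zeta(1-p_y(\tilde x))\le\kappa(1-p_y(x))+\lambda\|x-\tilde x\|^q.$$

It suffices to find a $\kappa$-Lipschitz function $\chi:[0,1]\to[0,1]$ such that

$$\chi\le\zeta\qquad\text{and}\qquad\sum_{y=1}^K\big(1-\chi(1-p_y)\big)\le1\ \text{ for every probability vector }p. \tag{16}$$

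Given such a function, compute the vote frequencies $\hat p$ from $N$ independent noisy forward passes. Output $y$ with probability $1-\chi(1-\hat p_y)$, and assign any remaining probability to label $1$. Since $\mathbb E|\hat p_y-p_y(\tilde x)|\le1/(2\sqrt N)$, this classifier satisfies (14) with an extra term $\kappa/(2\sqrt N)$. Integrating gives the claimed bound.

**Two classes.** By (15), $\zeta(1/2)=1/2$. Let $\chi(t)=\zeta(t)$ for $t\le1/2$, and $\chi(t)=1-\zeta(1-t)$ for $t\ge1/2$. The sum in (16) then equals one.

For $v=\Phi^{-1}(t)\le0$, each function in the infimum defining $\zeta$ has derivative $\kappa\phi(v-r)/\phi(v)\in[0,\kappa]$ in $t$. So $\chi$ is nondecreasing and $\kappa$-Lipschitz, with values in $[0,1]$.

To prove $\chi\le\zeta$, we show that $\zeta(t)+\zeta(1-t)\ge1$. At the endpoints this says $\kappa\ge1$. For $0<t<1$ and $r,r'\ge0$, put $\bar r=(r+r')/2$. A centered interval has the largest Gaussian measure among intervals of its length, so

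$$\Phi(v-r)+\Phi(-v-r')\ge2\Phi(-\bar r).$$

Also $r^q+r'^q\ge2\bar r^q$. Now apply (15) at $\bar r$.

**Any number of classes.** Put

$$\theta=\frac{\kappa\,\phi(s)}{\phi(0)}=\frac{M(0)}{M(s)+s/q}.$$

The second condition of the theorem gives $1\le\theta\le\kappa$. Let $\chi(t)$ be $\frac12+\theta(t-\frac12)$, clipped to $[0,1]$. If at most one term of the sum in (16) is positive, the sum is at most one. If $m\ge2$ terms are positive, it is at most $m(1-\theta)/2+\theta\le1$.

Let $\eta=\ln(\kappa/\theta)=s^2/2$. By (10) and the definition of the hockey-stick divergence, $\Phi(v)-e^\eta\Phi(v-r)\le G_\eta(r)$ for all $v$. Since $\zeta\ge0$, the inequality $\chi\le\zeta$ follows once we show

$$F(t):=\theta f_\eta(t)-\lambda t\le\frac{\theta-1}2\qquad\text{for all }t\ge0.$$

At $r=s$, formula (10) has $u=-s$. So (15) gives $F(s^q)=(\theta-1)/2$, and

$$F'(s^q)=\theta\,\phi(0)\,s^{1-q}/q-\lambda=0.$$

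The derivative of (12) in $r$ at $r=s$ is $-(q-1)/s\le0$. Hence $s^q\ge t_1$ in Lemma 1, and $s^q$ maximizes the concave function $F$ on $[t_1,\infty)$. On $[0,t_1]$, the function $F$ is convex, so it is at most $\max\{F(0),F(t_1)\}$. This is at most $(\theta-1)/2$, because $F(0)=0$ and $\theta\ge1$. This proves (16).

Finally, let $q=2$ and $b\le6a$. Then $\Phi(-s)=a/(2b)\ge1/12>\Phi(-1.4)$, so $s<1.4$. The function $M(s)=\int_0^\infty e^{-sz-z^2/2}\,dz$ is convex, and

$$M(1.4)+0.7<1.24<\sqrt{\pi/2}=M(0).$$

Thus $M(s)+s/2\le M(0)$ throughout $[0,1.4]$. ∎
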